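# The One-Half Rule: Iterative Hard Thresholding with a Vanishing Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) minimizes a smooth function over vectors with at most $s$ nonzero entries. Its limits are usually described as *HT-stable* stationary points. For a small stepsize $\gamma$, however, every stationary point with $s$ nonzero entries is HT-stable. We ask which one IHT selects.

The answer is given by a piecewise gradient flow. When an active coordinate reaches zero, the steepest inactive coordinate replaces it exactly when it is **more than half** as steep. Suppose the objective is real analytic, has bounded sparse sublevel sets, and satisfies an explicit no-tie condition. Then, from almost every initial point, IHT follows this flow with error $O(\gamma)$ on bounded time intervals. If the stationary points are also nondegenerate, IHT and the flow have the same limit for all sufficiently small stepsizes.

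For objectives that are bounded below and have a Lipschitz gradient, we also prove a gradient descent property whose coefficient does not vanish with $\gamma$. Finally, we show that heavy-ball momentum replaces the rule by explicit swap probabilities, provided that the zero crossings are regular and their times are rationally independent.

## 1 Introduction

Variable selection, compressed sensing and network pruning all lead to the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},\qquad 1\le s<n.\tag{1}$$

The hard thresholding (HT) operator $H_s$ keeps $s$ entries of largest magnitude and sets the others to zero, with ties broken arbitrarily. It gives the following method (Blumensath & Davies, 2008).

> **Algorithm 1 (IHT).** Given $x^0\in C_s$ and $\gamma>0$, choose $x^{k+1}\in H_s(x^k-\gamma\nabla f(x^k))$ for $k=0,1,\dots$

Damadi & Shen (2022) analyze Algorithm 1 for all $0<\gamma\le1/L_s$, where $L_s$ is the restricted smoothness constant. They show that IHT escapes *HT-unstable* stationary points and accumulates only at *HT-stable* ones.

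This distinction fades as $\gamma\to0$. In a generic least squares problem, all $\binom ns$ stationary points with $s$ nonzero entries become HT-stable. One might expect small steps to freeze the initial support, but they need not. The gradient can drive an active coordinate through zero, where it must compete with the inactive ones. This raises four questions.

- **(Q1)** How often can the support change when $\gamma$ is small?
- **(Q2)** Do the iterates have a continuous-time limit, and what does it do at a zero crossing?
- **(Q3)** Which HT-stable point is selected?
- **(Q4)** Does the limit survive the addition of momentum?

### Summary of contributions

- For objectives that are bounded below and have a restricted Lipschitz gradient, we bound the sum of squared gradient entries of all entering coordinates. The bound is uniform as $\gamma\to0$, whereas the known descent property gives one of order $1/\gamma$ (Theorem 1).
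- We introduce the *HT flow*. For $C^2$ objectives with bounded sparse sublevel sets, IHT follows it as long as its crossings are regular (Theorem 2). For analytic objectives satisfying a no-tie condition, this holds for all time from almost every initial point (Theorem 3).
- If the stationary points are also nondegenerate, then from almost every initial point the output of IHT is the limit of the flow for all small $\gamma$ (Theorem 4). This covers generic least squares problems (Corollary 2).
- With momentum, regular crossings and rationally independent crossing times, we compute the proportion of small stepsizes that follow each possible path on a bounded time interval (Theorem 5).

## 2 Related work

For a fixed stepsize, Beck & Eldar (2013) characterize the accumulation points of IHT. Damadi & Shen (2022), the closest work to ours, add the endpoint $\gamma=1/L_s$, a gradient descent property and the escape property. Alcantara & Lee (2022) prove eventual support identification, and Olikier & Waldspurger (2024) treat arbitrary closed sets. Jain et al. (2014) and Liu & Foygel Barber (2020) bound the final objective value for stepsizes of order $1/L_s$. None of these results determines which stationary point is reached from a given distant start.

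In continuous time, Hauswirth et al. (2021) construct projected dynamical systems on irregular sets and prove uniqueness under prox-regularity. The set $C_s$ is not prox-regular at a zero crossing. Indeed, every branch in Definition 3 below solves their system, so that theory leaves (Q2) open. We know of no earlier selection rule for IHT.

**Table 1:** Comparison of results.

| Paper | Regime | Conclusion |
|---|---|---|
| Beck & Eldar (2013) | fixed $\gamma<1/L$ | accumulation points are fixed points |
| Damadi & Shen (2022) | fixed $\gamma\le1/L_s$ | escape property; descent coefficient of order $\gamma$ |
| Alcantara & Lee (2022) | fixed $\gamma<1/L$ | support identification and local rates |
| Hauswirth et al. (2021) | continuous time | existence; uniqueness on prox-regular sets |
| Theorem 1 | $\gamma\le 1/(2L_s)$ | cumulative descent coefficient of order $1/L_s$ for entering coordinates |
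| Theorems 2–4 | $\gamma\to0$ | limit path and output under (H0)–(H2), for almost every start |

Several of our tools are borrowed. Orders of vanishing are used to exclude infinitely many switches in finite time by Sussmann (1982) and Shen & Pang (2005). The stable manifold argument follows Lee et al. (2016), and generic nondegeneracy for (1) is studied by Lämmel & Shikhman (2022). Kovachki & Stuart (2021) give small-step expansions of unconstrained momentum methods. Probabilities produced by a fast phase in a deterministic system are familiar from separatrix crossing (Neishtadt, 1991).

## 3 Definitions

For an index set $J$, let $\mathcal S_J$ be the space of vectors supported in $J$. We write $\nabla_Jf$ for the projection of $\nabla f$ onto $\mathcal S_J$, and $\nabla_J^2f$ for the corresponding principal submatrix of the Hessian. The letters $J,J'$ always denote sets of size $s$. Norms are Euclidean.

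The terms *null* and *almost every* on $C_s$ refer to Lebesgue measure on each $\mathcal S_J$. We denote by $I_k$ the $s$ indices kept by $H_s$ in forming $x^k$, and by $I_0$ any $s$ indices containing $\operatorname{supp}(x^0)$.

**Definition 1 (Restricted smoothness).** A differentiable $f$ is *$L_s$-RSS* if

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L_s}2\|y-x\|^2\qquad\forall x,y\in C_s.\tag{2}$$

It has an *$L_s$-restricted Lipschitz gradient* if, in addition, for every $J$,

$$\|\nabla_Jf(y)-\nabla_Jf(x)\|\le L_s\|y-x\|\qquad\forall x\in C_s,\ y\in\mathcal S_J.\tag{3}$$

Both conditions hold when $\nabla f$ is $L_s$-Lipschitz. For convex $f$, (2) implies (3); see Appendix A.1.

**Definition 2 (HT stability; Damadi & Shen, 2022).** Let $x\in C_s$ satisfy $\nabla_{\operatorname{supp}(x)}f(x)=0$. It is *HT-stable* if its $s$-th largest magnitude is at least $\gamma\max_{j\notin\operatorname{supp}(x)}|\nabla_jf(x)|$, and *HT-unstable* otherwise.

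The continuous-time objects require the following assumption.

**(H0)** $f$ is $C^2$, and every set $\{x\in C_s:f(x)\le \ell\}$ is bounded.

Under (H0), the flow $\phi_J^t$ of

$$\dot x=-\nabla_Jf(x),\qquad x\in\mathcal S_J,\tag{4}$$

exists for all $t\ge0$.

**Definition 3 (Crossings and branches).** Given $x^0\in C_s$, form $J$ from $\operatorname{supp}(x^0)$ by filling any vacancies with the indices of largest $|\nabla_jf(x^0)|$ outside the support. We require this choice to be unique, which is automatic if $\|x^0\|_0=s$.

Follow (4) until the first later time at which some $x_i$ with $i\in J$ vanishes. This is a *crossing*. At the crossing point $p$, put

$$a=|\nabla_if(p)|,\qquad c=\max_{l\notin J}|\nabla_lf(p)|.\tag{5}$$

The crossing is *regular* if $\|p\|_0=s-1$, $a>0$, $c\ne a/2$, and the maximum is attained at a single index $j$.

At a regular crossing we may *pass*, keeping $J$. If $c>0$, we may instead *swap*, replacing $i$ by $j$. We then continue with (4) from $p$. Any curve obtained in this way is a *branch*. It is *regular on $[0,T]$* if it is defined there and has finitely many crossings there, all regular.

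**Definition 4 (The HT flow).** The *HT flow* is the branch that swaps exactly when $c>a/2$.

## 4 Results

We state the results here and prove them in the Appendix.

### 4.1 Gradient descent property for small stepsizes

We begin with (Q1). The first result requires no genericity.

**Theorem 1.** *Let $f$ be bounded below on $C_s$ and satisfy (2) and (3). For $0<\gamma<1/L_s$, every IHT sequence satisfies*

$$\frac{3(1-\gamma L_s)}{16L_s}\sum_{k\ge0}\|\nabla_{I_{k+1}\setminus I_k}f(x^k)\|^2\le\Delta:=f(x^0)-\lim_{k\to\infty}f(x^k).\tag{6}$$

Summing Theorem 1 of Damadi & Shen (2022) gives (6) with the coefficient $\frac\gamma2(1-\gamma L_s)$, which vanishes with $\gamma$. In contrast, (6) says that an entering coordinate accounts, in total, for a decrease comparable to that of a full step of size $1/L_s$.

The order $1/L_s$ is optimal. For $f(x)=\frac{L_s}2\|x-(0,1)\|^2$, $s=1$, $x^0=0$ and $I_0=\{1\}$, the sum equals $2L_s\Delta$.

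Whenever the index set changes, a steepest inactive coordinate enters. This gives the following count.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$, at most $16L_s\Delta/(3(1-\gamma L_s)\varepsilon^2)$ iterations have both $I_{k+1}\ne I_k$ and $\max_{j\notin I_k}|\nabla_jf(x^k)|\ge\varepsilon$.*

### 4.2 The one-half rule

Next we answer (Q2).

**Theorem 2.** *Assume (H0), and let the HT flow $x(t)$ from $x^0\in C_s$ be regular on $[0,T]$. There are $C,\gamma_0>0$ such that every IHT sequence from $x^0$ with $\gamma\le\gamma_0$ satisfies*

$$\|x^k-x(k\gamma)\|\le C\gamma\qquad\text{for }0\le k\le T/\gamma.\tag{7}$$

*Moreover, $x^k$ and $x(k\gamma)$ have the same support for all but at most $C$ of these $k$.*

**Remark 1.** Steepest descent would swap when $c>a$. The factor one half comes from two separate tests.

- The crossing coordinate moves in increments of about $\gamma a$. It is displaced if it lands in an interval of length about $2\gamma c$. This is certain when $2c>a$, and otherwise depends on where the iterates happen to fall.
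- One iteration after a displacement, the newcomer has magnitude about $2\gamma c$, while the displaced coordinate would return with magnitude about $\gamma a$. The newcomer survives when $2c>a$.

The two thresholds coincide. Whenever displacement depends on chance, it is undone at once.

We now show that regularity is typical under the following assumption.

**(H1)** $f$ is real analytic. For every $K$ with $|K|=s-1$, all distinct $i,j\notin K$, and $\lambda\in\{1,2\}$, the identity $|\nabla_if|=\lambda|\nabla_jf|$ fails somewhere on $\mathcal S_K$.

Since $0\in\mathcal S_K$, the no-tie condition holds if no entry of $|\nabla f(0)|$ equals another entry or twice another entry.

**Theorem 3.** *Assume (H0) and (H1). For almost every $x^0\in C_s$, every branch from $x^0$ exists for all time and is regular on every bounded interval. In particular, Theorem 2 applies for every $T$.*

### 4.3 Selection of an HT-stable point

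To answer (Q3), we must exchange the limits $\gamma\to0$ and $k\to\infty$. This requires nondegeneracy.

**(H2)** For every $J$, each $p\in\mathcal S_J$ with $\nabla_Jf(p)=0$ is of one of two types:

1. $\nabla_{J'}f(p)=0$ and $\nabla_{J'}^2f(p)\succ0$ for every $J'\supseteq\operatorname{supp}(p)$;
2. $\|p\|_0=s$, and $\nabla^2_Jf(p)$ is nonsingular with a negative eigenvalue.

Points of type 1 are strict local minimizers of (1) and are HT-stable for small $\gamma$. They may have fewer than $s$ nonzero entries.

**Theorem 4.** *Assume (H0), (H1) and (H2). For almost every $x^0\in C_s$, the HT flow converges to a point $x^*$ of type 1, and the following hold.*

*a) There is $\gamma_0>0$ such that every IHT sequence from $x^0$ with $\gamma\le\gamma_0$ converges to $x^*$.*

*b) $\sup_{k\ge0}\|x^k-x(k\gamma)\|\to0$ as $\gamma\to0$. If $\|x^*\|_0=s$, this supremum is $O(\gamma)$.*

**Corollary 2.** *Theorem 4 applies, with $\|x^*\|_0=s$, to the following objectives:*

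*a) $\frac12\|Ax-b\|^2$ for almost every $b$, if $s\ge2$ and every $s$ columns of $A$ are linearly independent;*

*b) $F(x)-\langle v,x\rangle$ for almost every $v$, if $F$ is real analytic and $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C_s$.*

Part a) needs no restricted isometry condition, and part b) needs no convexity.

### 4.4 The effect of momentum

For (Q4), fix $\alpha\in(0,1)$ and consider heavy-ball IHT:

$$x^{k+1}\in H_s\big(x^k-\gamma\nabla f(x^k)+\alpha(x^k-x^{k-1})\big),\qquad x^{-1}=x^0.\tag{8}$$

Its effective time step is $h=\gamma/(1-\alpha)$. Momentum separates the two thresholds in Remark 1. At a regular crossing, define

$$r=\frac{(1-\alpha)c}{a},\qquad \pi=\min\Big\{1,\max\Big\{0,\frac{2(1+\alpha)r-1}{\alpha}\Big\}\Big\}.\tag{9}$$

The *weight* of a branch on $[0,T]$ is the product of $\pi$ over its swaps and $1-\pi$ over its passes. The *density* of a set $E\subseteq(0,\infty)$ is $\lim_{R\to\infty}|E\cap(0,R)|/R$.

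**Theorem 5.** *Let $f\in C^3$ satisfy (H0), and let $\|x^0\|_0=s$. Suppose every branch from $x^0$ is regular on $[0,T]$, has no crossing at $T$, and has crossing times in $[0,T]$ that are linearly independent over $\mathbb Q$.*

*For each branch $x(t)$ and all sufficiently small $\varepsilon>0$, consider the values of $1/\gamma$ for which every sequence (8) satisfies*

$$\max_{0\le k\le T/h}\|x^k-x(kh)\|<\varepsilon.\tag{10}$$

*This set has density equal to the weight of the branch.*

Thus, if $1/\gamma$ is drawn once, uniformly from $(0,R)$, the path converges in law as $R\to\infty$ to a piecewise deterministic Markov process (Davis, 1984). It swaps with probability $\pi$ at each crossing. The independence hypothesis is automatic when each branch has at most one crossing.

## 5 Examples

In each example $f(x)=\frac12\|x-b\|^2$, so the iterates can be computed by hand.

**Example 1 (The limit is not steepest descent).** Let $s=1$, $b=(1,c)$ with $0<c<1$, and $x^0=(-1,0)$. The only crossing is at the origin, with $a=1$.

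For $c<1/2$, small-step IHT converges to the global minimizer $(1,0)$. For $c>1/2$, it turns onto the less steep axis and converges to the worse point $(0,c)$. With momentum $\alpha=1/2$ and $c=5/6$, formula (9) gives $\pi=1/2$. Each axis is then followed for half of the small stepsizes, in the sense of Theorem 5.

**Example 2 (Exceptional initial points exist).** Let $s=2$, $b=(5,4,3)$ and $x^0=(-5,-4,0)$. Assumptions (H0)–(H2) hold, but two coordinates cross together. Until the support changes, $x^k=\xi_k(5,4,0)$ with $\xi_k=1-2(1-\gamma)^k$.

Fix $u\in\{0,-\frac12\}$. For large $k$, the intermediate value theorem gives $\gamma\in(0,1/k)$ with $\xi_k=u\gamma$. Since $\xi_{k-1}=\gamma(u-1)/(1-\gamma)$, the first support change produces $x^k$. Up to $O(\gamma^2)$, the iterates from then on are

$$u=0:\quad\gamma(0,0,3),\ \gamma(5,0,6),\dots$$

$$u=-\tfrac12:\quad\gamma(-\tfrac52,0,3),\ \gamma(0,4,6),\ \gamma(0,8,9),\dots$$

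After these steps the active entries increase and the support is fixed. Both outputs $(5,0,3)$ and $(0,4,3)$ therefore occur for arbitrarily small $\gamma$. Theorem 4 cannot hold for every $x^0$.

**Example 3 (Nondegeneracy is needed).** Let $s=1$, $b=(0,1)$ and $x^0=(\xi,0)$ with $\xi\ne0$. Here (H0) and (H1) hold, but (H2) fails. The flow converges to the HT-unstable origin. IHT escapes once $|\xi|(1-\gamma)^k<\gamma$ and converges to $(0,1)$.

## 6 Conclusion

Under (H0)–(H2) and from almost every start, the output of small-step IHT is determined by a flow that contains no stepsize. Its support changes follow the one-half rule.

Our constants $C$ and $\gamma_0$ depend on $f$ and $x^0$. Theorem 2 covers the start $x^0=0$ when its flow is regular, but we have not proved that this holds for almost all data. We also have not proved that the independence hypothesis of Theorem 5 is generic when there are several crossings.

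## A Appendix

Write $g=\nabla f$. At any iteration, $z$ denotes the vector before thresholding, and $|z_l|$ is the *score* of index $l$.

Let $x\in\mathcal S_J$ and $y\in H_s(x-\gamma g(x))$. The inequality $\|y-z\|\le\|x-z\|$ gives the standard bounds

$$\|y-x\|\le2\gamma\|g(x)\|,\qquad\frac{1-\gamma L_s}{2\gamma}\|y-x\|^2\le f(x)-f(y).\tag{11}$$

For $\gamma\le1/L_s$, comparing $y$ instead with $x-\gamma g_J(x)$ gives Corollary 2 of Damadi & Shen (2022):

$$\tfrac\gamma2\|g_J(x)\|^2\le f(x)-f(y).\tag{12}$$

The step bound needs no smoothness. The two descent bounds use (2) only for the pair $x,y$.

### A.1 Proof of Theorem 1

*Proof.* For scalars $\xi,\eta$, let $\psi(\xi,\eta)=\min(|\xi|/\gamma,|\eta|)$ if $\xi\eta<0$, and $\psi(\xi,\eta)=0$ otherwise. This function is 1-Lipschitz in $\eta$. Put $g^k=g(x^k)$, $E_k=I_{k+1}\setminus I_k$, and

$$u_l^k=\psi(x_l^k,g_l^k),\qquad v_l^k=\psi(x_l^{k+1},g_l^k).$$

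There are three kinds of indices in $I_k\cup I_{k+1}$.

- If $l$ enters, then $u_l^k=0$ and $v_l^k=|g_l^k|$.
- If $l$ stays and $u_l^k>0$, then $x_l$ moves away from zero. Hence $v_l^k\ge u_l^k$ for every index that stays.
- If $l$ leaves and $u_l^k>0$, then $2\gamma u_l^k\le|x_l^k|+\gamma|g_l^k|=|z_l|\le\gamma|g_j^k|$ for every $j\in E_k$.

Equally many indices enter and leave, so

$$\|v^k\|^2\ge\|u^k\|^2+\tfrac34\|g^k_{E_k}\|^2.\tag{13}$$

Both $u^{k+1}$ and $v^k$ are supported in $I_{k+1}$. Thus (3) gives $\|u^{k+1}-v^k\|\le L_s\|x^{k+1}-x^k\|$. Also $\|v^k\|\le\|g^k_{I_{k+1}}\|\le\|x^{k+1}-x^k\|/\gamma$. By (11),

$$\|v^k\|^2-\|u^{k+1}\|^2\le2\|v^k\|\,\|u^{k+1}-v^k\|\le\frac{4L_s}{1-\gamma L_s}\big(f(x^k)-f(x^{k+1})\big).$$

Combining this with (13) and summing gives

$$\frac34\sum_{k<N}\|g^k_{E_k}\|^2\le\|u^N\|^2+\frac{4L_s\Delta}{1-\gamma L_s}.$$

Finally, $\|u^N\|\le\|v^N\|\le\|x^{N+1}-x^N\|/\gamma\to0$, because $f$ is bounded below. This proves (6). □

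We also verify that (2) implies (3) for convex $f$. Let $D(y,x)=f(y)-f(x)-\langle g(x),y-x\rangle$. For $x\in C_s$ and $y\in\mathcal S_J$, put $w=(g_J(x)-g_J(y))/L_s$. Then

$$0\le D(y+w,x)=D(y+w,y)+D(y,x)-L_s\|w\|^2\le\tfrac{L_s}2\big(\|y-x\|^2-\|w\|^2\big),$$

which is (3).

### A.2 Proof of Theorem 2

*Proof.* Increase $T$ slightly, if necessary, so that it is not a crossing time. We use the standard error bound for Euler's method: iterates $x^{k+1}=x^k-\gamma g_J(x^k)$ in $\mathcal S_J$ that start within $O(\gamma)$ of a solution of (4) stay within $O(\gamma)$ of it on bounded intervals.

We propagate two properties along $[0,T]$: the iterate has the same active set as the flow, and its error is $O(\gamma)$.

**Away from crossings.** Consider a closed interval on which the active coordinates of the flow are bounded away from zero. Inactive scores are $O(\gamma)$. Hence IHT keeps $J$ and coincides with Euler's method.

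**At a start with $\|x^0\|_0<s$.** Near $x^0$, each added index $l\in J$ has $g_l$ of constant sign and $|g_l|>|g_j|$ for all $j\notin J$. Inductively, $x_l$ is zero or has the sign of $-g_l$. Its score is therefore at least $\gamma|g_l|$, so IHT selects $J$ on a fixed initial time interval.

**Near a crossing.** Let the crossing occur at time $\tau$ and point $p$, and put $K=J\setminus\{i\}$. Changing the sign of coordinate $i$, assume $g_i(p)=-a$. Choose a closed ball $B$ about $p$ on which $j$ is the only maximizer of $|g_l|$ over $l\notin J$, and

$$0<a_-\le-g_i\le a_+,\qquad c_-\le|g_j|\le c_+.$$

By shrinking $B$, we can arrange that

$$2c_->\max(a_+,c_+)\ \text{ if }c>a/2,\qquad 2c_+<a_-\ \text{ if }c<a/2.$$

We can also arrange that, for small $\gamma$, every step from $B$ keeps all of $K$. Only one place is then contested.

Let $M=\max_B\|g\|$. Choose $\delta>0$ so that $6M\delta$ is less than the radius of $B$, and the windows $[\tau-\delta,\tau+\delta]$ of the different crossings are disjoint subsets of $(0,T)$. By the step bound in (11), the iterates stay in $B$ throughout the window for small $\gamma$. So does $y(t)=\phi_J^{t-\tau}(p)$, which satisfies $y_i(\tau)=0$ and $\dot y_i\ge a_-$.

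At the beginning of the window, $x_i^k<0$. Let $k_1$ be the first subsequent index with $x_i^{k_1+1}\ge0$. Until $k_1$, the iterates are Euler iterates with $x_i^k<0$ and $x^k=y(k\gamma)+O(\gamma)$. Hence $k_1$ exists and $k_1\gamma\le\tau+O(\gamma)$.

At step $k_1$, either $z_i\ge0$ or $i$ loses to a score of at most $\gamma c_+$. Thus $x_i^{k_1}\ge-\gamma(a_++c_+)$, and it follows that

$$k_1\gamma=\tau+O(\gamma),\qquad x^{k_1}=p+O(\gamma).\tag{14}$$

(i) *Suppose $c>a/2$.* Index $i$ was selected over $j$ at the preceding step, so $x_i^{k_1}\le-\gamma c_-$. At step $k_1$,

$$z_i\le\gamma(a_+-c_-)<\gamma c_-.$$

If $i$ were selected, we would have $z_i=x_i^{k_1+1}\ge0$, and its score would be less than that of $j$. Therefore $j$ is selected. Since $g_j$ has constant sign on $B$, every later score of $j$ in the window is at least $2\gamma c_-$. Its competitors have scores at most $\gamma\max(a_+,c_+)$, so $j$ stays.

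(ii) *Suppose $c<a/2$.* Whichever index is selected at step $k_1$, the new iterate satisfies

$$x_i\ge0,\qquad|x_l|\le\gamma c_+\quad(l\notin J).$$

At the next step, $z_i\ge\gamma a_->2\gamma c_+\ge|z_l|$ for all $l\notin J$. Thus $i$ is selected, and the displayed conditions hold again. By induction, $i$ stays for the rest of the window.

In both cases, from $x^{k_1+2}$ onward, IHT is Euler's method on the subspace chosen by the HT flow. By (11) and (14), it starts within $O(\gamma)$ of $p$ at time $\tau+O(\gamma)$. The error remains $O(\gamma)$, and the supports disagree for only $O(1)$ iterations. Induction over the finitely many crossings completes the proof. □

### A.3 Proof of Theorem 3

We need two lemmas.

**Lemma 1.** *Assume (H0), and let $Z\subset C_s$ be null. For almost every $x^0$, no branch spends an open time interval in $Z$ after finitely many regular crossings.*

*Proof.* Let $N_m$ be the set of points with $s$ nonzero entries from which some branch does so after exactly $m$ crossings. The set $N_0$ is covered by the sets $(\phi_J^t)^{-1}(Z\cap\mathcal S_J)$ with rational $t>0$. These are null because each $\phi_J^t$ is a local diffeomorphism.

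Suppose $N_m$ is null and $x^0\in N_{m+1}$. The relevant branch first crosses at a point $p\in\mathcal S_K$, with $|K|=s-1$. It continues on $J'=K\cup\{l\}$, where $g_l(p)\ne0$. Moreover, $\phi_{J'}^t(p)\in N_m$ for all small $t>0$.

The map $(t,p)\mapsto\phi_{J'}^t(p)$ from $(0,\infty)\times\mathcal S_K$ to $\mathcal S_{J'}$ is a local diffeomorphism wherever $g_l(p)\ne0$. The preimage of $N_m$ in that region is therefore null. By Fubini's theorem, the points $p$ in question form a null subset $P$ of $\mathcal S_K$. When $s=1$, this means that $P$ is empty.

Finally, $x^0$ lies in the image of the null set $\mathbb R\times P$ under the $C^1$ map $(t,p)\mapsto\phi_J^{-t}(p)$, taken on its open domain. This image is null. There are finitely many choices of index sets, so $N_{m+1}$ is null. □

**Lemma 2.** *If $f$ is real analytic and satisfies (H0), no branch has infinitely many regular crossings in finite time.*

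*Proof.* Suppose the crossing times increase to $T<\infty$. The branch stays in a compact sublevel set, so it is Lipschitz and has a limit $p$ at $T$.

At each crossing exactly one coordinate *departs* from zero: $i$ in a pass, and $j$ in a swap. Let $Q\ne\emptyset$ be the set of indices that depart infinitely often. On some interval $[t_0,T)$, every other coordinate is either always zero or always nonzero. Let $R$ index the nonzero ones. Then $p\in\mathcal S_R$, and almost everywhere on this interval,

$$\dot x_R=-g_R(x),\qquad|\dot x_l|\le|g_l(x)|\quad(l\in Q).$$

Let $y$ solve $\dot y=-g_R(y)$ with $y(T)=p$. It is analytic near $T$. Put $e=x-y$ and $q(t)=g_Q(y(t))$. If $\Lambda$ is a local Lipschitz constant of $g$, then $\|\dot e\|\le\|q\|+\Lambda\|e\|$. Since $e(T)=0$, Gronwall's inequality gives

$$\|e(t)\|\le C\int_t^T\|q(\sigma)\|\,d\sigma\qquad\text{for }t<T\text{ near }T.$$

If $q\equiv0$, then $x_Q\equiv0$ near $T$, which contradicts the definition of $Q$. Otherwise, let $m$ be the least order of vanishing at $T$ among the components of $q$, attained at $l\in Q$. Then $e(t)=O((T-t)^{m+1})$, so

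$$g_l(x(t))=\kappa(T-t)^m+O((T-t)^{m+1}),\qquad\kappa\ne0.$$

Thus $g_l(x(t))$ has a constant nonzero sign just before $T$. Once $l$ departs in that interval, it moves monotonically away from zero and cannot depart again. This contradicts $l\in Q$. □

*Proof of Theorem 3.* Fix $J$ and $i\in J$, and put $K=J\setminus\{i\}$. Define $\Phi(t,p)=\phi_J^{-t}(p)$ on its open domain in $\mathbb R\times\mathcal S_K$.

At an irregular crossing $p\in\mathcal S_K$, at least one of the following holds:

- $g_i(p)=0$;
- another coordinate in $J$ vanishes;
- one of the ties listed in (H1) holds at $p$.

In the first case $(t,p)$ is a critical point of $\Phi$, and the critical values are null by Sard's theorem. In the other cases $p$ lies in a finite union of zero sets of nonzero analytic functions on $\mathcal S_K$. These sets are null, so the corresponding values of $\Phi$ are null too.

Let $Z$ be the union of all these values over $J$ and $i$. Just before its first irregular crossing, a branch lies in $Z$. Lemma 1 excludes this for almost every $x^0$, and Lemma 2 excludes the accumulation of regular crossings. □

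### A.4 Proof of Theorem 4

*Proof.* Take $x^0$ as in Theorem 3, and let $J(t)$ be the active set of the flow. The flow is bounded and Lipschitz. Between crossings,

$$\tfrac{d}{dt}f(x(t))=-\|g_{J(t)}(x(t))\|^2.$$

Let $q$ be an accumulation point of the flow. Suppose $g_J(q)\ne0$ for every $J\supseteq\operatorname{supp}(q)$. Then $\|g_{J(t)}(x(t))\|$ is bounded away from zero whenever $x(t)$ is near $q$. The flow spends infinite total time there, contradicting the lower bound on $f$.

Thus $q$ is one of the points in (H2). These points are isolated in each $\mathcal S_J$, so a compact set contains finitely many of them. The accumulation set is connected, and hence the flow converges to a single point $x^*$.

By the stable manifold theorem, the points attracted under $\phi_J^t$ to a point of type 2 form a null set. There are at most countably many points of type 2. A flow converging to one of them eventually stops crossing and lies in its attracted set. By Lemma 1, $x^*$ is therefore of type 1 for almost every $x^0$.

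Choose $\mu>0$ and a small open ball $B$ of radius $\rho$ about $x^*$. We require every point of $C_s\cap B$ to have support containing $\operatorname{supp}(x^*)$, and $\nabla^2_Jf\succeq\mu I$ on $B$ for all $J\supseteq\operatorname{supp}(x^*)$. For $x\in\mathcal S_J\cap B$, strong convexity gives

$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac1{2\mu}\|g_J(x)\|^2.\tag{15}$$

The set $U=\{x\in C_s\cap B:f(x)-f(x^*)<\mu\rho^2/8\}$ is a relative neighborhood of $x^*$ and lies within distance $\rho/2$ of it. For small $\gamma$, an IHT step from $x\in U$ ends at a point $y\in B$. Since $g$ is Lipschitz on $B$, inequality (12) applies. With (15), it yields

$$f(y)-f(x^*)\le(1-\gamma\mu)\big(f(x)-f(x^*)\big).$$

Hence $U$ is invariant, and IHT converges from $U$ to $x^*$.

Choose $T$ with $x(t)\in U$ for all $t\ge T-1$. By Theorem 2, $x^{\lfloor T/\gamma\rfloor}\in U$ for small $\gamma$. This proves a). After that iteration the error is at most $\rho$. Since $\rho$ can be arbitrarily small, the first claim of b) follows.

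If $\|x^*\|_0=s$, then for small $\rho$ and $\gamma$ both paths stay on one subspace $\mathcal S_J$ from that iteration on. The map $x\mapsto x-\gamma g_J(x)$ is $(1-\gamma\mu)$-Lipschitz on $\mathcal S_J\cap B$. The errors $\varepsilon_k=\|x^k-x(k\gamma)\|$ thus satisfy $\varepsilon_{k+1}\le(1-\gamma\mu)\varepsilon_k+O(\gamma^2)$, uniformly in $k$. They remain $O(\gamma)$. □

### A.5 Proof of Corollary 2

*Proof.* a) Each $A_J^\top A_J$ is positive definite, which gives (H0). Any two columns are independent, so $|A_i^\top b|=\lambda|A_j^\top b|$ holds only on a union of hyperplanes. This gives (H1) for almost every $b$. Each entry of $(A_J^\top A_J)^{-1}A_J^\top b$ is a nonzero linear form in $b$. For almost every $b$, all points in (H2) therefore have $s$ nonzero entries and are of type 1.

b) Superlinear growth gives (H0), and checking the origin gives (H1) for almost every $v$. By Sard's theorem, almost every $v_J$ is a regular value of $\nabla_JF$ on $\mathcal S_J$. Almost every $v_J$ also avoids the null sets $\nabla_JF(\mathcal S_{J\setminus\{i\}})$ for $i\in J$. Hence each stationary point on $\mathcal S_J$ has support $J$ and a nonsingular restricted Hessian. □

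### A.6 Proof of Theorem 5

We first expand the iterates on a fixed subspace.

**Lemma 3.** *Let $f\in C^3$, and let $y$ solve (4) on a neighborhood of $[t_0,t_1]$. Along a sequence $h\to0$, let $k_0h=t_0+O(h)$, and let $x^{k_0-1},x^{k_0},\ldots\in\mathcal S_J$ satisfy*

$$x^{k+1}=x^k-(1-\alpha)h\,g_J(x^k)+\alpha(x^k-x^{k-1}),\qquad k\ge k_0.\tag{16}$$

*Suppose $(x^{k_0}-y(k_0h))/h$ and $(x^{k_0}-x^{k_0-1})/h$ converge. Then $x^k=y(kh)+O(h)$ for $k_0\le k\le t_1/h$. Moreover,*

$$x^k=y(kh)+h\,e(kh)+o(h)$$

*uniformly for $kh$ in compact subsets of $(t_0,t_1]$. The function $e$ is continuous and is determined affinely by the two limits.*

*Proof.* Put $d^k=x^k-x^{k-1}$, $\lambda=\alpha/(1-\alpha)$ and $w^k=x^k+\lambda d^k$. Then

$$d^{k+1}=\alpha d^k-(1-\alpha)h\,g_J(x^k),\qquad w^{k+1}=w^k-h\,g_J(x^k).$$

While the iterates stay in a compact neighborhood of $y$, the first equation gives $d^k=O(h)$. The second is then Euler's method with a perturbation $O(h^2)$ per step. Gronwall's inequality gives $x^k=y(kh)+O(h)$, which also keeps the iterates in that neighborhood.

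The first equation now gives $d^k=h\dot y(kh)+O(h^2+h\alpha^{k-k_0})$. Set $\zeta^k=(w^k-y(kh))/h$. Taylor expansion at $t=kh$ yields

$$\zeta^{k+1}=\zeta^k-h\big[\nabla_J^2f(y)(\zeta^k-\lambda\dot y)+\tfrac12\ddot y\big]+O(h^2+h\alpha^{k-k_0}).$$

The remainders sum to $O(h)$. Hence $\zeta^k$ converges uniformly to the solution of the linear equation

$$\dot\zeta=-\nabla_J^2f(y)(\zeta-\lambda\dot y)-\tfrac12\ddot y,\qquad\zeta(t_0)=\lim\zeta^{k_0}.$$

Take $e=\zeta-\lambda\dot y$. □

*Proof of Theorem 5.* The tree of choices on $[0,T]$ is binary and has no infinite path. By König's lemma there are finitely many branches, and their weights sum to one.

Fix a branch with crossing times $T_1,\dots,T_N$. Consider a sequence $h\to0$ along which $T_m/h\to\theta_m$ in $\mathbb R/\mathbb Z$ for every $m$. We follow the crossings in order. Lemma 3 applies at time zero, with both limits equal to zero. Away from crossings, active scores are bounded below and inactive scores are $O(h)$, so (8) agrees with (16).

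**The phase at a crossing.** Suppose the iterates have followed the branch through the crossings before $T_m$. Orient coordinate $i$ so that $g_i(p)=-a$, and measure coordinates and scores in units of $ah$.

Let $\hat x^k$ be the solution of (16), continued slightly past $T_m$. By Lemma 3, $\hat x_i^k$ is increasing near $T_m$. For bounded $k-T_m/h$, its value in our units is

$$k-T_m/h+e_i(T_m)/a+o(1).$$

Let $u\in[-r,1-r)$ be congruent to $e_i(T_m)/a-\theta_m$ modulo one. Exclude the finitely many values with $u=\pm r$ or $1-\alpha u=(2+\alpha)r$. There is an index $k_1$ for which $\hat x_i^{k_1}\to u-1$ and $\hat x_i^{k_1+1}\to u$.

At $p$ the largest inactive score is $\gamma c/(ah)=r$. Since $u-1<-r$, monotonicity shows that $i$ is kept through $x^{k_1}$.

**The decision.** If $u>r$, index $i$ is kept at step $k_1$ and passes through zero. If $u<r$, index $j$ replaces it. At the following step, their limiting scores are

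$$|z_i|=(1-\alpha)+\alpha(1-u)=1-\alpha u,\qquad|z_j|=(2+\alpha)r.$$

All other competing scores are below $r$.

- If $j$ wins, its magnitude exceeds both $r$ and $1-\alpha$, because $u<1$. The latter number is the subsequent score of $i$.
- If $i$ wins, its magnitude exceeds $r$. The next score of $j$ is $(1-\alpha)r$, and later inactive scores at $p$ are at most $r$.

In every case, including $u>r$, the winner's value and its last increment have the sign of its negative gradient entry. Its magnitude therefore increases, and it stays selected in a fixed neighborhood of $p$. A lasting swap occurs exactly when

$$u<r\quad\text{and}\quad\alpha u>1-(2+\alpha)r.\tag{17}$$

For $r\ge1/2$, every $u\in(-r,1-r)$ satisfies (17). For $r<1/2$, the solutions form an interval of length $\max\{0,(2(1+\alpha)r-1)/\alpha\}$. In both cases their measure is $\pi$.

**Restarting the expansion.** Both $x^{k_1+2}$ and $x^{k_1+3}$ lie in the outgoing subspace, and

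$$k_1-T_m/h\to u-1-e_i(T_m)/a.$$

During the three intervening steps, coordinates in $J\setminus\{i\}$ differ from those of $\hat x^k$ by $O(h^2)$. The winner's rescaled values converge to affine functions of $u$, as computed above. Thus Lemma 3 applies to the outgoing solution with $k_0=k_1+3$. Within each case, its two initial limits depend continuously on $u$ and $e(T_m)$.

**Counting stepsizes.** Let $D\subseteq(\mathbb R/\mathbb Z)^N$ consist of the phase vectors that avoid the excluded values and produce the chosen branch. The continuity just proved shows that $D$ is open.

At crossing $m$, the vector $e(T_m)$ depends only on $\theta_1,\dots,\theta_{m-1}$. With these fixed, $u$ is uniform when $\theta_m$ is uniform. By Fubini's theorem, $|D|$ equals the weight of the branch.

Let $D'\subset D$ be a finite union of closed boxes. Every sufficiently small $h$ with $(T_1,\dots,T_N)/h\in D'$ modulo one satisfies (10). Otherwise, a subsequence with convergent phases would contradict the analysis above.

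Since the $T_m$ are rationally independent, the Kronecker–Weyl theorem shows that the values of $1/\gamma$ with phases in $D'$ have density $|D'|$. Exhausting $D$, we find that the set in (10) has lower density at least the weight of the branch.

For small $\varepsilon$, the sets belonging to distinct branches are disjoint once $\gamma$ is small. Because the weights sum to one, each density exists and equals the corresponding weight. □
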